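# Six Entries per Column: The Identification Threshold for Union and Sums of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the "union and sums of subspaces" model of Gao, Wang, Chow, Berger and Seversky, every column of a matrix lies in the sum of at most two of $k$ unknown $r$-dimensional subspaces of $\mathbb R^n$. We ask how many entries of a column must be observed together to identify these subspaces when the coefficient distribution is unknown. For independent subspaces, six entries always suffice and five can fail. For sums of $s$ subspaces, the threshold is $2s+2$. The same number suffices for almost every collection of up to $c_s(n/r)^2/\log(n/r)$ subspaces. Recovery uses only linear algebra and needs no column that lies in a single subspace. The lower bound is exact: two different orthogonal models have identical distributions on every set of $2s+1$ coordinates.**

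***Index Terms*—Missing data, sum of subspaces, identifiability, method of moments, bounded indistinguishability**

## I. Introduction

Gao *et al.* [1] model measurements that may be affected by several events at once. Each event contributes a low-dimensional subspace, which we call an *atom*. A *pure* column lies in one atom, and a *mixed* column lies in a sum of atoms. Their method estimates the atoms and then completes the columns by projection. Its noiseless guarantee uses order $r^2\log^3 n$ entries per column and treats mixed columns as rare outliers.

Completing a general vector in a sum of $s$ atoms takes at least $sr$ entries. The atoms, however, are shared by all columns, and might be learned from observations too short to complete any of them. For a single subspace, two entries per column are enough because they determine the second moments [5], [6]. This paper determines the corresponding number for sums of subspaces.

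We make three contributions.

1. We show that $2s+2$ entries identify independent atoms, whatever the values of $r$ and $k$.
2. We extend this guarantee to almost all overcomplete collections with $k\le c_s(n/r)^2/\log(n/r)$.
3. We show that $2s+1$ entries can fail even with infinitely many noiseless columns. In our example the atoms are orthogonal, and every sum of $s$ atoms carries a continuously distributed population of columns.

The worst-case threshold is thus four for a union of subspaces and six for the model of [1]. Each further simultaneous event costs exactly two entries.

Section II states the problem, and Section III gives the method and the theorems. Section IV illustrates the lower bound, and Section V concludes. The Appendix contains the proofs.

## II. Problem Formulation

### A. Model and assumptions

Fix $1\le s<k$. Let $S=(S^1,\dots,S^k)$ be $r$-dimensional subspaces of $\mathbb R^n$, and put

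$$S^I=\sum_{i\in I}S^i,\qquad \mathcal U_s(S)=\bigcup_{|I|=s}S^I .$$

The model of [1] is $s=2$. The atoms are *independent* if their sum has dimension $kr$.

Columns are drawn independently from an unknown law $\mu$ with bounded support in $\mathcal U_s(S)$. We make one assumption.

**A1 (Every sum is populated).** For each $I$ with $|I|=s$, the law $\mu$ dominates a nonzero positive measure that has a density on $S^I$.

The coefficients may be dependent and non-Gaussian, and their law may vary with $I$. Pure columns are allowed but not required.

Each column is observed on a uniformly random set of $m$ coordinates, chosen independently of its values. Infinitely many columns therefore reveal exactly the *$m$-marginals* of $\mu$, meaning its marginals on at most $m$ coordinates.

**Definition.** We say that *$m$ entries identify $S$ under $\mu$* if the following holds. Whenever $T^1,\dots,T^k$ have dimension at most $r$ and some law on $\mathcal U_s(T)$ has the same $m$-marginals as $\mu$, the tuple $T$ is a permutation of $S$.

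The competing model need not be independent or generic, and it need not satisfy A1.

### B. Connections to existing works

For unions of subspaces, the completion guarantees of [2] and [3] use $O(r\log^2n)$ and $r+1$ entries per column, respectively. The quadratic lifting of [4] needs about $\sqrt{kr(r+1)}$. These approaches fit individual columns, and a column with at most $r$ observed entries fits every generic subspace.

One-sided matrix completion [5]–[7] avoids that barrier for a single subspace by averaging across columns. It is the closest precedent for our question. Provable dictionary learning from incomplete samples [8] or from moments [9] assumes independence or moment conditions on the coefficients, which we do not.

Several of our tools are known.

- Describing subspaces by vanishing polynomials is the idea of GPCA [10].
- Identity (2) below is dual to the description of secant equations by prolongation [11].
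- The last two steps of our method adapt the vector-space decomposition technique of [12], [13].
- The proof of Lemma 2 uses the squaring argument for spectral gaps of spin systems [14], [15].

For $s=1$, the upper bound is essentially a combination of these ideas. For $s\ge2$, the new point is that prolongation can be inverted for nearly quadratically many atoms.

Laws with equal low-order marginals are studied under the name bounded indistinguishability [16], and we use the standard parity device to combine them. Our lower bound must also keep both laws on prescribed unions of subspaces while populating every component. Lemmas 4 and 5 accomplish this.

## III. Subspace Identification Method and the Performance Guarantee

### A. Subspace identification method

Write $\mathrm{Sym}^tV$ for the symmetric tensors in $V^{\otimes t}$, and $y\cdot z$ for the symmetrized tensor product. Set $D=s+1$ and

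$$M=\mathbb E\big[x^{\otimes D}(x^{\otimes D})^T\big].$$

Each entry of $M$ involves at most $2s+2$ coordinates of $x$. The method passes from the range of $M$ to the span of the matrices $xx^T$ with $x$ pure. It then splits this span by atom.

> **Subroutine 1** Atom Identification
>
> **Input:** $\mathbb E[xx^T]$ and $M$.
>
> (i) Let $V$ be the range of $\mathbb E[xx^T]$, and $W$ the range of $M$.
>
> (ii) Compute $Q=\{y\in\mathrm{Sym}^2V:\ y\cdot\mathrm{Sym}^{s-1}V\subseteq W\}$.
>
> (iii) Compute $R=(Q\otimes V)\cap\mathrm{Sym}^3V$ and $\mathcal C=\{\Psi\in\mathrm{End}(Q):\ (\Psi\otimes I)R\subseteq\mathrm{Sym}^3V\}$.
>
> (iv) Draw a standard Gaussian $\Psi\in\mathcal C$ and compute its eigenspaces.
>
> **Return:** For each eigenspace, the span of the columns of its matrices.

The subroutine takes $n^{O(s)}$ arithmetic operations and one eigendecomposition.

### B. Performance analysis without noise

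**Theorem 1.** *For each $s\ge1$ there is $c_s>0$ with the following property. Suppose that either*

*(a) the atoms are independent; or*

*(b) $kr>n$, $d:=\lfloor n/r\rfloor\ge2$, $k\le c_sd^2/\log d$, and $S$ lies outside a fixed set of measure zero.*

*Then $2s+2$ entries identify $S$ under every $\mu$ satisfying A1. Moreover, Subroutine 1 returns the atoms with probability one.*

The exceptional set in (b) does not depend on $\mu$. Part (b) includes the full-rank regime $k=\Theta(n)$ emphasized in [1] whenever $r=o(\sqrt{n/\log n})$.

**Theorem 2.** *Let $k>s\ge1$, $r\ge\max\{40,k-1\}$ and $n=kr$. There are mutually orthogonal $r$-dimensional atoms $S$ with the following property. Let $T$ be their image under negation of the last coordinate. Then $T$ is not a permutation of $S$, and there are boundedly supported laws $\mu$ on $\mathcal U_s(S)$ and $\nu$ on $\mathcal U_s(T)$ that both satisfy A1 and have identical $(2s+1)$-marginals.*

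Padding with zeros extends the example to $n>kr$. The two theorems therefore give a sharp threshold.

**Corollary 1.** *Let $k>s\ge1$, $r\ge\max\{40,k-1\}$ and $n\ge kr$. The least number of entries that identifies every independent tuple, under every law satisfying A1, is exactly $2s+2$.*

Theorem 2 also defeats an observer who chooses $2s+1$ coordinates adaptively. The chance of making a given sequence of queries depends only on the queried values, so the two transcripts have the same law.

The obstruction persists when mixed columns are rare. For $s\ge2$, every atom $S^i$ of our example lies in $\mathcal U_s(T)$. The same population of pure columns of $S$ can thus be added to both laws. This makes the mixed fraction under $\mu$ arbitrarily small.

### C. Performance analysis with noise

Suppose that each observed entry carries independent additive noise with a known bounded law, such as the uniform noise of [1].

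**Corollary 2.** *Assume the hypotheses of Theorem 1, A1, and $n\ge2s+2$. From $N$ noisy columns with $2s+2$ entries each, one can compute subspaces $\hat S^i$ such that, with probability at least $1-\delta$ and after relabeling,*

$$\max_i\|P_{\hat S^i}-P_{S^i}\|\le C\sqrt{\log(2/\delta)/N}.$$

*Here $P$ denotes orthogonal projection. The constant $C$ depends on the model, the noise law and the draw in Step (iv), but not on $N$ or $\delta$.*

The estimator is therefore consistent at any fixed noise level. We do not claim a polynomial bound on $C$.

## IV. Illustration

We report no simulations, but the smallest example shows the mechanism of Theorem 2. Let $u,v$ be uniform on $[-1,1]$ and let $\sigma$ be a uniform sign, all independent. The vectors

$$(u,\sigma u,v,\sigma v)\qquad\text{and}\qquad(u,\sigma u,v,-\sigma v)$$

populate two different pairs of orthogonal planes in $\mathbb R^4$. Reading the sign in either half takes two entries. The two vectors therefore have the same 3-marginals.

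For general $s$, we keep the last two coordinates and make the other copy of $\sigma$ cost $2s$ entries to read. Each additional active atom raises this cost by two. The discrepancies that would reveal $\sigma$ sooner are cancelled by columns in which the first two atoms are both active. Such columns are admissible in both models.

## V. Conclusion

With an unknown coefficient distribution, the worst-case identification threshold for sums of $s$ independent subspaces is $2s+2$. The same number suffices for generic, highly overcomplete collections.

Our lower bound uses particular atoms with $r\ge k-1$, and its laws have singular parts in addition to their continuous parts. We do not know whether fewer entries suffice for generic atoms, for $k\gg r$, or for laws made up entirely of densities on the sums. The optimal number of columns is also open.

## Appendix

### A. Proof of Theorem 1

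In case (a), the range of $\mathbb E[xx^T]$ is $\sum_iS^i$, which has dimension $kr$. The sum of any competing atoms contains this range, and so equals it. We may therefore restrict to this space and assume $n=kr$ in case (a). From now on $V$ denotes the ambient space.

*1) Regular tuples.* Define

$$Q(S)=\sum_i\mathrm{Sym}^2S^i,\qquad W(S)=Q(S)\cdot\mathrm{Sym}^{s-1}V .$$

Call $S$ *regular* if it has the following four properties.

- **R1.** The sum defining $Q(S)$ is direct.
- **R2.** $(Q(S)\otimes V)\cap\mathrm{Sym}^3V=\sum_i\mathrm{Sym}^3S^i$.
- **R3.** $\{y\in\mathrm{Sym}^2V:\ y\cdot\mathrm{Sym}^{s-1}V\subseteq W(S)\}=Q(S)$.
- **R4.** The atoms span $V$, and $\dim W(T)\le\dim W(S)$ for every $k$-tuple $T$ of subspaces of dimension at most $r$.

In R2 and R3, the right side is always contained in the left side. The next three lemmas are proved in Appendices B–D.

**Lemma 1.** *Independent atoms that span $V$ are regular.*

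For case (b), we first work in $V=\mathbb C^n$. Let $P_i$ be the Hermitian projector onto $S^i$. Let $\epsilon(S)$ be the least $\epsilon$ such that $\frac rn\|\sum_iP_i\|\le\epsilon$ and

$$\Big|\sum_{i\ne j}\langle\alpha_i,\beta_j\rangle\Big|\le\epsilon\Big(\sum_i\|\alpha_i\|^2\Big)^{1/2}\Big(\sum_j\|\beta_j\|^2\Big)^{1/2}\tag{1}$$

in both of the following situations:

- **C1.** $\alpha_i\in S^i\otimes S^i$ and $\beta_j\in S^j\otimes S^j$.
- **C2.** $\alpha_i\in S^i\otimes S^i\otimes V$ and $\beta_j\in S^j\otimes V\otimes S^j$.

These are operator norm bounds. They remain valid when further tensor factors $V$ are appended, and $\epsilon(S)$ is continuous in $S$.

**Lemma 2.** *If $\epsilon(S)\le1/(D^2D!)$, then R1–R3 hold.*

**Lemma 3.** *If $c_s$ is small enough and $(n,k,r)$ is as in case (b), some complex tuple satisfies $\epsilon(S)<1/(D^2D!)$.*

Parametrize the atoms by $n\times r$ matrices. Every dimension occurring in R1–R4 can be expressed through ranks of matrices whose entries are real polynomials in these parameters. Outside a proper algebraic subset, all of these ranks are maximal, so all the dimensions are constant and R4 holds.

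This generic set meets the nonempty open set supplied by Lemma 3. By Lemma 2, R1–R3 hold throughout the generic set. A proper algebraic subset has real measure zero, and real matrices have the same rank over $\mathbb R$ and $\mathbb C$. Hence almost every real tuple in case (b) is regular.

It remains to prove the theorem for regular real tuples.

*2) Correctness of the subroutine.* The range of $M$ is the span of the tensors $x^{\otimes D}$ with $x$ in the support of $\mu$. By A1, a polynomial that vanishes on this support vanishes on each $S^I$ with $|I|=s$. Therefore

$$\operatorname{range}M=\sum_{|I|=s}\mathrm{Sym}^DS^I=W(S).\tag{2}$$

For the last equality, a product of $s+1$ vectors from at most $s$ atoms uses some atom twice. Conversely, the atoms span $V$, so $W(S)$ is spanned by such products. The first of these observations also shows that the moment matrix of any law on $\mathcal U_s(T)$ has range inside $W(T)$.

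By R3, Step (ii) returns $Q(S)$. By R2, $R=\sum_i\mathrm{Sym}^3S^i$.

Let $\Psi\in\mathcal C$ and $0\ne x\in S^i$. The tensor $\Psi(x\otimes x)\otimes x$ is symmetric, so $\Psi(x\otimes x)=\lambda(x)\,x\otimes x$. The function $\lambda$ is continuous on the projective space of $S^i$ and takes finitely many values. It is therefore constant.

Thus $\Psi$ is a scalar on each $\mathrm{Sym}^2S^i$. Conversely, by R1 and R2, any choice of $k$ scalars defines an element of $\mathcal C$. For Gaussian $\Psi$ the scalars are distinct almost surely, and Step (iv) returns the atoms.

*3) Exclusion of competing models.* We first show that

$$W(S)\subseteq W(T)\ \Longrightarrow\ \text{each }T^j\text{ lies in some }S^i.\tag{3}$$

By R4, the two spaces are equal. For $0\ne x\in T^j$, R3 then gives $x\otimes x=\sum_iy_i$ with $y_i\in\mathrm{Sym}^2S^i$. By R2, $x^{\otimes3}=\sum_iz_i$ with $z_i\in\mathrm{Sym}^3S^i$. By R1, $z_i=y_i\otimes x$. Hence $x\in S^i$ for any $i$ with $y_i\ne0$. A subspace covered by finitely many subspaces lies in one of them, which proves (3).

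Now let a law on $\mathcal U_s(T)$ have the same $(2s+2)$-marginals as $\mu$. It has the same matrix $M$, so $W(S)\subseteq W(T)$. Use (3) to assign each $T^j$ to an atom that contains it.

Suppose $T$ is not a permutation of $S$. Then some $S^i$ is assigned either nothing or a single proper subspace $T^\circ$. In the first case put $T^\circ=\{0\}$.

For any $v\in V$, form $T'$ from $S$ by replacing $S^i$ with $T^\circ+\mathbb Rv$. Then $W(S)\subseteq W(T)\subseteq W(T')$, so (3) places $v$ in an atom of $S$. Finitely many proper subspaces cannot cover $V$, a contradiction. ∎

### B. Proof of Lemma 1

Grade tensors by the number of factors in each atom. R1 is immediate.

A tensor in $Q(S)\otimes V$ has components only in the spaces $S^i\otimes S^i\otimes S^j$. Symmetry forces the components with $i\ne j$ to vanish, which gives R2.

The space $W(S)$ is the sum of the graded pieces in which some atom is repeated. If $y\notin Q(S)$, then $y$ has a nonzero component in some $S^i\cdot S^j$ with $i\ne j$. Since $k>s$, we can multiply $y$ by nonzero vectors from $s-1$ further distinct atoms. The product has a nonzero component with no repeated atom, which gives R3.

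Independent tuples are dense and form one orbit of $GL(V)$. Rank is lower semicontinuous, so R4 follows. ∎

### C. Proof of Lemma 2

Write $\epsilon=\epsilon(S)$. For $\alpha_i\in S^i\otimes S^i$, C1 gives

$$\Big\|\sum_i\alpha_i\Big\|^2\ge(1-\epsilon)\sum_i\|\alpha_i\|^2.\tag{4}$$

This proves R1.

*Proof of R2.* Let $z\in Q(S)\otimes V$ be symmetric. Write $z=\sum_i(\alpha_i'+\alpha_i)$, where

$$\alpha_i'\in\mathrm{Sym}^2S^i\otimes S^i,\qquad\alpha_i\in\mathrm{Sym}^2S^i\otimes(S^i)^\perp .$$

Put $w=\sum_i\alpha_i=z-\sum_i\alpha_i'$. By the symmetry of $z$, we also have $w=\sum_j\beta_j$ with $\beta_j\in S^j\otimes V\otimes S^j$.

Since $\langle\alpha_i,\beta_i\rangle=0$, C2 and (4) yield $\|w\|^2\le\frac\epsilon{1-\epsilon}\|w\|^2$. Thus $w=0$. Symmetrizing $z=\sum_i\alpha_i'$ proves R2.

*Proof of R3.* Let $G_{ab}$ be the operator $\sum_iP_i\otimes P_i$ acting on factors $a,b$ of $V^{\otimes D}$, and let $H=\sum_{a<b}G_{ab}$. The operator $H$ is positive semidefinite and commutes with permutations of the factors. A symmetric tensor is orthogonal to $W(S)$ exactly when $H$ annihilates it. Hence $W(S)=H(\mathrm{Sym}^DV)$.

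We bound the terms of $H^2$ from below.

- By (4), $G_{ab}^2\succeq(1-\epsilon)G_{ab}$.
- Operators on disjoint pairs commute, so their product is positive semidefinite.
- In $\langle G_{ab}Z,G_{ac}Z\rangle$, the terms that use the same atom twice are nonnegative. By C2, the other terms total at most $\frac\epsilon2\langle Z,(G_{ab}+G_{ac})Z\rangle$ in absolute value.

Each pair overlaps $2(D-2)$ other pairs. Consequently $H^2\succeq(1-(2D-3)\epsilon)H\succeq H/2$, and

$$\langle Z,HZ\rangle\ge\tfrac12\|Z\|^2\qquad\text{for all }Z\in W(S).\tag{5}$$

If R3 fails, its left side contains a unit tensor $y\perp Q(S)$. Let $z$ be a tensor product of $s-1$ independent, uniformly chosen standard basis vectors. Put $Y=y\otimes z$, and let $Z\in W(S)$ be its symmetrization.

We claim that $\|Z\|^2\ge1/D!$. Expand $y$ in the orthonormal monomial basis of $\mathrm{Sym}^2V$. After multiplication by $z$, distinct basis tensors have disjoint supports. Also, symmetrizing a unit tensor with nonnegative entries leaves squared norm at least $1/D!$. The claim follows.

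On the other hand, $G_{12}Y=0$. For $b\ge3$, averaging over the $b$th factor replaces $G_{ab}$ by $\frac rn\sum_iP_i$ acting on factor $a$. Therefore (5) gives

$$\frac1{2D!}\le\mathbb E\langle Z,HZ\rangle\le\mathbb E\langle Y,HY\rangle\le\binom D2\epsilon<\frac1{2D!},$$

a contradiction. ∎

### D. Proof of Lemma 3

We use the following consequence of [17, Thm. 5.1]. For independent positive semidefinite $q\times q$ matrices $Y_j$,

$$\mathbb E\Big\|\sum_jY_j\Big\|\le2\Big\|\sum_j\mathbb EY_j\Big\|+C\log(2q)\,\mathbb E\max_j\|Y_j\|,\tag{6}$$

where $C$ is an absolute constant.

It suffices to treat lines $\mathbb Cu_i\subseteq\mathbb C^d$. Indeed, take $S^i=u_i\otimes\mathbb C^r\subseteq\mathbb C^{dr}\subseteq\mathbb C^n$. The operators in (1) are then tensored with identities and padded with zeros, and $r/n\le1/d$.

Draw the $u_i$ independently and uniformly from the complex unit sphere. Put $P_i=u_iu_i^*$, $\kappa=k/d^2\le1$ and $L=\log d$. For $i\ne j$ we have

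$$\mathbb E[P_i\otimes P_i]\preceq2d^{-2}I,\qquad\Pr(|\langle u_i,u_j\rangle|^2>t)=(1-t)^{d-1}.$$

In particular, $\mathbb E\max_{i\ne j}|\langle u_i,u_j\rangle|^2=O(L/d)$. Also, (6) gives $\mathbb E\|\sum_iP_i\|/d=O(\kappa+L/d)$.

Fix a partition $(\mathcal A,\mathcal B)$ of the indices, and define

$$G=\sum_{i\in\mathcal A}P_i\otimes P_i,\qquad K_j=\sum_{i\in\mathcal A}|\langle u_i,u_j\rangle|^2P_i\quad(j\in\mathcal B).$$

Apply (6) to $G$. Apply it also to the block-diagonal matrix $\bigoplus_jK_j$, conditionally on $(u_j)_{j\in\mathcal B}$. This gives

$$\mathbb E\|G\|=O(L),\qquad\mathbb E\max_j\|K_j\|=O(\kappa+L^2/d).\tag{7}$$

Let $E$ be the block matrix of the form in (1), with zero diagonal blocks. Let $E_{\mathcal{AB}}$ be its restriction to $\mathcal A\times\mathcal B$. In situation C2,

$$\|E_{\mathcal{AB}}\|^2=\Big\|\sum_{j\in\mathcal B}(G\otimes I)^{1/2}(P_j\otimes I\otimes P_j)(G\otimes I)^{1/2}\Big\|,$$

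and the $j$th summand has norm $\|K_j\|$. In situation C1, the summands are $G^{1/2}(P_j\otimes P_j)G^{1/2}$, with norm $\langle u_j,K_ju_j\rangle\le\|K_j\|$.

Condition on $(u_i)_{i\in\mathcal A}$. In both situations the summands are independent, and the sum of their means has norm at most $2\kappa\|G\|$. By (6) and (7),

$$\mathbb E\|E_{\mathcal{AB}}\|^2=O(\kappa L+L^3/d).$$

The matrix $E$ is four times the average of the zero-padded matrices $E_{\mathcal{AB}}$ over all partitions. Hence

$$\mathbb E\,\epsilon(S)=O\big(\sqrt{\kappa L+L^3/d}\big).$$

We have $\kappa L\le c_s$. Moreover, $d<k\le c_sd^2/L$ forces $d/L>1/c_s$. The bound therefore tends to zero uniformly as $c_s\to0$. ∎

### E. Proof of Theorem 2

All measures below are finite and have bounded support. For a signed measure $\sigma$, let $\operatorname{ord}\sigma$ be the least size of a coordinate set on which its marginal is nonzero. The empty marginal is the total mass, and $\operatorname{ord}0=\infty$. The definition gives

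$$\operatorname{ord}(\sigma+\sigma')\ge\min\{\operatorname{ord}\sigma,\operatorname{ord}\sigma'\},\qquad\operatorname{ord}(\sigma\otimes\sigma')\ge\operatorname{ord}\sigma+\operatorname{ord}\sigma'.\tag{8}$$

A positive measure *fills* an affine space if it is supported there and dominates a nonzero positive measure with a density on that space.

*1) One block.* A *block* is a coordinate space $\mathbb R^{t'}\oplus\mathbb R^{t''}$. Let $v',v''$ be the normalized all-ones vectors of its two halves, and put

$$\ell^\pm=\mathbb R(v'\pm v''),\qquad F=(\ell^+\oplus\ell^-)^\perp .$$

Let $\gamma^\pm$ be the law of $c(v'\pm v'')$, with $c$ uniform on $[-1,1]$. Then $\operatorname{ord}(\gamma^+-\gamma^-)\ge2$. The next lemma is proved in Appendix F.

**Lemma 4.** *Let $t',t''\ge21$. There are laws $\alpha^\pm$ filling $\ell^\pm\oplus F$, and signed measures $a^\pm$ on $\ell^+\oplus\ell^-$, such that $\beta^\pm=\alpha^\pm-a^\pm$ satisfy*

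$$\operatorname{ord}\beta^\pm\ge2,\qquad\operatorname{ord}(\beta^+-\beta^-)\ge4 .$$

*2) The atoms.* Take $k-2$ large blocks, indexed by $j=3,\dots,k$, with $t'+t''=r+2$ and $t',t''\ge21$. Follow them with $r-k+2\ge1$ small blocks having $t'=t''=1$. There are $r$ blocks and $kr$ coordinates in total.

Let $S^1$ be the sum of all the lines $\ell^+$, and $S^2$ the sum of all the lines $\ell^-$. For $j\ge3$, let $S^j$ be the space $F$ of block $j$. These atoms are orthogonal and $r$-dimensional.

Negating the last coordinate exchanges $\ell^+$ and $\ell^-$ in the last block. Thus $T^1$ is not an atom of $S$, while

$$T^1+T^2=S^1+S^2,\qquad T^j=S^j\quad(j\ge3).\tag{9}$$

*3) A signed measure of high order.* Fix $J\subseteq\{3,\dots,k\}$ with $|J|=s-1$. On all blocks except the last, define

$$\rho_J^\pm=\bigotimes_{j\in J}\beta^\pm\otimes\bigotimes_{\text{other blocks}}\gamma^\pm .$$

Define the laws $\pi_J^\pm$ in the same way, with $\alpha^\pm$ in place of $\beta^\pm$.

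Telescope $\rho_J^+-\rho_J^-$ one block at a time and apply (8). A term whose difference lies in a block of $J$ has order at least $4+2(s-2)=2s$. Every other term has order at least $2+2(s-1)=2s$. Adjoining the last block, we find that

$$\sigma_J=(\rho_J^+-\rho_J^-)\otimes(\gamma^+-\gamma^-)$$

has order at least $2s+2$.

*4) The two laws.* Expanding $\beta^\pm=\alpha^\pm-a^\pm$ gives $\sigma_J=\mu_J-\nu_J+\eta_J$, where

$$\mu_J=\pi_J^+\otimes\gamma^++\pi_J^-\otimes\gamma^-,\qquad\nu_J=\pi_J^+\otimes\gamma^-+\pi_J^-\otimes\gamma^+ .$$

The two terms of $\mu_J$ fill $S^1+S^J$ and $S^2+S^J$. The two terms of $\nu_J$ fill $T^1+T^J$ and $T^2+T^J$.

Each term of $\eta_J$ contains a factor $a^\pm$ in some block $j\in J$. It is therefore supported on $S^1+S^2+S^{J\setminus\{j\}}$. By (9), this space is a sum of $s$ atoms in both models. For $s=1$, we have $\eta_J=0$.

Write $\sum_J\eta_J=\eta_+-\eta_-$, with $\eta_\pm$ positive and supported on $\mathcal U_s(S)\cap\mathcal U_s(T)$.

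The $s$-sets $I$ not yet populated contain both or neither of $1,2$, so $S^I=T^I$. Let $\lambda$ be the sum of the uniform laws on the unit balls of these spaces. Put

$$\mu=\sum_J\mu_J+\eta_++\lambda,\qquad\nu=\sum_J\nu_J+\eta_-+\lambda .$$

These positive measures have the required supports and satisfy A1. Their difference $\sum_J\sigma_J$ has order at least $2s+2$. In particular their masses agree, and normalizing them completes the proof. ∎

### F. Proof of Lemma 4

Write $\check P$ for the image of a law $P$ under $x\mapsto-x$. We use the following lemma, proved in Appendix G.

**Lemma 5.** *For $t\ge21$, there are $\tau>0$ and an exchangeable law $P$ filling $\{x\in\mathbb R^t:\sum_ax_a=\tau\}$ such that each two-coordinate marginal of $P-\check P$ is supported on the diagonal.*

Put $\Delta=P-\check P$. Let $\bar\Delta$ be the image of its one-coordinate marginal under $u\mapsto(u,\dots,u)$. Both measures have mass zero, and Lemma 5 gives $\operatorname{ord}(\Delta-\bar\Delta)\ge3$.

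Apply this construction in each half of the block. Rescale so that independent samples $x'\sim P'$ and $x''\sim P''$ satisfy $\langle x',v'\rangle=\langle x'',v''\rangle=1$.

Let $\alpha^\pm$ be the law of $c(x',\pm x'')$, with $c$ independent and uniform on $[-1,1]$. For $c\ne0$, this parametrization is a diffeomorphism onto an open subset of $\ell^\pm\oplus F$. Thus $\alpha^\pm$ fills that space.

Pairing $c$ with $-c$ shows that $\alpha^+-\alpha^-$ is the average, over $c\in[0,1]$, of the dilates by $c$ of $\frac12\Delta'\otimes\Delta''$. By (8),

$$\Delta'\otimes\Delta''-\bar\Delta'\otimes\bar\Delta''=(\Delta'-\bar\Delta')\otimes\Delta''+\bar\Delta'\otimes(\Delta''-\bar\Delta'')$$

has order at least four. Let $\zeta$ be the same average of the dilates of $\frac12\bar\Delta'\otimes\bar\Delta''$. It is supported on $\ell^+\oplus\ell^-$, and $\operatorname{ord}(\alpha^+-\alpha^--\zeta)\ge4$.

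To define $a^-$, sample from $\alpha^-$ and copy the first coordinate of each half throughout that half. The resulting law lives on $\ell^+\oplus\ell^-$. By exchangeability, $\operatorname{ord}(\alpha^--a^-)\ge2$.

Finally, set $a^+=a^-+\zeta$. Then $\operatorname{ord}(\beta^+-\beta^-)\ge4$, and hence also $\operatorname{ord}\beta^+\ge2$. ∎

### G. Proof of Lemma 5

*1) Reduction.* All magnitudes will lie in $K=[1,3]$. Let $U$ be the uniform law on $K$, and let $\delta_p$ be the point mass at $p$. Define measures on $K$ by

$$O(x)=\sum_a\operatorname{sgn}(x_a)\delta_{|x_a|},\qquad A(x)=\sum_a\delta_{|x_a|},\qquad o(p)=\delta_p-p\,\delta_1 .$$

It suffices to find a law filling the hyperplane for which

$$\Omega=\mathbb E[O(x)\otimes A(x)]$$

is supported on the diagonal of $K\times K$.

Indeed, permute the coordinates uniformly at random, which leaves $\Omega$ unchanged. On $\{|x_1|\ne|x_2|\}$, each of the two signs then has mean zero given the two magnitudes. The law of $(x_1,x_2)$ on that set is therefore invariant under negation. On $\{x_1=-x_2\}$, the same invariance follows from exchangeability.

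On the hyperplane $\sum_ax_a=\tau$ we have

$$O(x)=\tau\delta_1+\sum_a\operatorname{sgn}(x_a)\,o(|x_a|).\tag{10}$$

We use the mixture $(1-\tau)P_1+\tau P_2$ of the two laws defined next. Constants below may depend on $t$, but not on $\tau\in(0,1/2]$.

*2) An adjustable law.* To sample from $P_1$, draw $p\sim U$ and then draw $q$ from

$$\Lambda_p=(\delta_p+\delta_1+U)/3 .$$

Set $|x_1|=p$ and $|x_2|=q$. Give $x_2$ an independent fair sign. Give $x_1$ a sign with conditional mean $h(p,q)\in[-1,1]$, to be chosen later.

Draw $x_3,x_4$ independently and uniformly from $K\cup(-K)$. Give $x_5$ an independent fair sign, and choose its magnitude in $[1,3)$ so that

$$w=\tau-(x_1+\dots+x_5)\in(t-5)+2\mathbb Z .$$

The variables $x_3,x_4$ are uniform modulo $2$. Given $(x_1,x_2)$, the variables $x_3,x_4,x_5$ are therefore pairwise independent and uniform on $K\cup(-K)$. Since $|w|\le16\le t-5$, the remaining coordinates can be chosen in $\{\pm1\}$ with sum $w$.

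Put $\Phi=3U+(t-5)\delta_1$, so that $\mathbb E[A(x)\mid x_1,x_2]=\delta_p+\delta_q+\Phi$. Now substitute (10) into $\Omega$. The terms with $a>5$ vanish because $o(1)=0$. The terms with $2\le a\le5$ have mean zero, by the fair signs and pairwise independence.

Write $h_p(dq)=h(p,q)\Lambda_p(dq)$. The remaining terms give

$$\Omega_1=\tau\delta_1\otimes\mathbb E_{P_1}A+\int o(p)\otimes\big[h_p+h_p(K)(\delta_p+\Phi)\big]\,U(dp).$$

*3) A continuous law.* Let $P_2$ be the law of $t$ independent uniform variables on $K\cup(-K)$, conditioned to have sum $\tau$. The density of their sum is continuous and positive on $[0,1/2]$. Thus $P_2$ has a density on the hyperplane, and its one- and two-coordinate densities are bounded uniformly in $\tau$. By (10),

$$\Omega_2=\tau\delta_1\otimes\mathbb E_{P_2}A+\int o(p)\otimes g_p\,U(dp),$$

for signed measures $g_p$ with $|g_p|\le C\Lambda_p$.

*4) Cancellation.* Under the mixture, $\mathbb EA=b\,\delta_1+e(p)U(dp)$ for a number $b$ and a uniformly bounded function $e$. Neither $b$ nor $e$ depends on $h$. Define

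$$f_p=\frac\tau{1-\tau}\Big(\frac{e(p)}p\delta_p-g_p\Big),\qquad h_p=f_p-\frac{f_p(K)}t(\delta_p+\Phi).$$

Then $|h_p|\le C'\tau\Lambda_p$. For small $\tau$, the density $h(p,q)=dh_p/d\Lambda_p$ is therefore a valid conditional mean of a sign.

The measure $\delta_p+\Phi$ has mass $t-1$. Hence $h_p(K)=f_p(K)/t$, and the bracket in $\Omega_1$ equals $f_p$. It follows that

$$\begin{aligned}\Omega&=(1-\tau)\Omega_1+\tau\Omega_2\\&=\tau\delta_1\otimes\mathbb EA+\tau\int\frac{e(p)}p(\delta_p-p\,\delta_1)\otimes\delta_p\,U(dp)\\&=\tau b\,\delta_1\otimes\delta_1+\tau\int\frac{e(p)}p\,\delta_p\otimes\delta_p\,U(dp).\end{aligned}$$

This measure is supported on the diagonal. The mixture fills the hyperplane because it dominates $\tau P_2$. ∎

### H. Proof of Corollary 2

Let $\xi$ denote the noise. The map $f(u)\mapsto\mathbb Ef(u+\xi)$ is unitriangular on polynomials. Hence there are polynomials $f_j$ with $\mathbb Ef_j(u+\xi)=u^j$.

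Consider a monomial $\prod_ax_a^{j_a}$ of degree at most $2s+2$. When all its coordinates are observed, evaluate $\prod_af_{j_a}$ on the noisy entries and divide by the probability of that event. Otherwise record zero. This estimator is bounded and unbiased. By Hoeffding's inequality, averaging over the columns estimates both inputs of Subroutine 1 with error $O(\sqrt{\log(2/\delta)/N})$, with probability at least $1-\delta$.

The dimensions of $V,W,Q,R$ and $\mathcal C$ depend only on $(n,k,r,s)$. Compute each range and kernel from a singular value decomposition truncated at its known dimension. Obtain $\Psi$ by projecting one fixed Gaussian matrix onto the estimate of $\mathcal C$ and compressing it to the estimate of $Q$.

Sort the eigenvalues of $\Psi$ by real part into $k$ groups of size $\binom{r+1}2$. For each associated invariant subspace, take an orthonormal basis $\{y\}$ and return the leading $r$-dimensional eigenspace of $\sum_yyy^T$.

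At the exact input, each of these spaces is separated from its complement by a positive spectral gap. Each step is therefore locally Lipschitz [18, Ch. V], which proves the bound when the input error is small. In the remaining case the bound holds after enlarging $C$, since two orthogonal projectors are at distance at most one. ∎
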